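# Polynomial Surface Regression With Multiplicative Errors, and Its Exact Rates on an Increasing Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Terrain measured by light detection and ranging (LiDAR) is often modeled as a polynomial in the coordinates multiplied by a positive, spatially correlated error. Existing increasing-domain theory for this model needs bounded covariates, so it does not cover a fixed polynomial surface. We determine the rates of estimation for every nonzero polynomial in any number of variables. The sites are sampled independently with intensity bounded above and below, and the errors satisfy moment conditions and have integrable covariances. We show that the model has a basis in which each coefficient has a rate $n^a(\log n)^b(\log\log n)^c$ with nonnegative rational exponents. A rescaled global minimizer of the modified least squares criterion attains all of these rates. If the errors contain an independent nugget with finite Fisher information, the rates are locally minimax. For a surface comparable in size to its largest monomial, a linear program on the Newton polytope gives the rates. For a quadratic landslide surface they range from $n^{1/4}$ to $n^{5/4}$. For a quadratic bowl, the linear terms have rate $(\log n)^{1/2}$ and the intercept has rate one. Under an identifiability condition, any subset penalty that diverges more slowly than $\log n$ selects the correct terms, whereas a penalty of the BIC order can fail.

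## 1 Introduction

In LiDAR and related ranging techniques, the error of a measurement tends to be proportional to the quantity measured. Geodesists therefore describe terrain by
$$z(s)=m(s)\,\varsigma(s),\qquad s\in\mathbb R^d, \tag{1}$$
where $m$ is a polynomial in the coordinates and $\varsigma$ is an error with mean one (Xu and Shimada, 2000; Shi et al., 2014). Ordinary least squares can be inconsistent under multiplicative errors (Bhattacharyya et al., 1992). When $\varsigma$ is positive, taking logarithms gives an additive error with an unknown mean. The modified least squares (MLS) criterion of Lim et al. (2014) removes this mean by centering the residuals.

You et al. (2023) brought spatial correlation and variable selection into this framework. Under the stochastic increasing-domain design of Lahiri (2003), they obtained $\sqrt n$-consistency, asymptotic normality and an oracle property. Their theorems require covariates in a compact set and a nonsingular limiting information matrix. Nonconstant polynomials, however, are unbounded on a growing region. Dividing the coordinates by the diameter of the region restores boundedness, but the terrain then changes with $n$. This leaves a basic question: when a fixed terrain is surveyed over a larger and larger area, what can be learned about it, and how fast?

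For additive errors the answer is classical. Each monomial has its own rate, which does not depend on the true coefficients; see Grenander (1954), and Robinson (2012) for spatial power-law trends. Lahiri and Zhu (2006) treat linear regression under stochastic designs, and Kurisu and Matsuda (2022) treat rescaled spatial trends. In nonlinear regression, Jennrich (1969) proved consistency when information accumulates in proportion to $n$. Wu (1981) showed that divergence of the accumulated squared differences between regression functions is necessary for consistency, and sufficient under further conditions. These results do not identify the rates in (1).

The multiplicative model differs because a perturbation $q$ of the surface is seen only through $q/m$. Information collects along the valleys of $|m|$, which may bend, branch or narrow as they run to infinity. A valley may also be so narrow that the sites miss it. The rates therefore depend on the true surface, and the expected Fisher information can give the wrong answer.

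We solve this problem for every polynomial. Our main theorem gives a fixed basis and a list of rates of the form $n^a(\log n)^b(\log\log n)^c$, and each of the three factors can occur. Under moment and covariance conditions, the MLS estimator attains these rates without knowledge of the basis. With a nugget they are optimal, which gives a necessary and sufficient condition for consistent estimability. We also prove a gap: the information separating two surfaces either stays bounded or grows at least like $\log n$. This gap determines how to choose a selection penalty.

Measuring difficulty by a Hellinger modulus follows Donoho and Liu (1991). Resolution of singularities and Newton polytopes are established tools for asymptotic integrals (Varchenko, 1976) and for singular Bayesian models (Watanabe, 2009). We apply them on the sampling domain, including its points at infinity, to a truncated integral and to all perturbations at once. To our knowledge, the resulting classification of rates is new.

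Section 2 defines the estimators and states the theorems. Section 3 works out examples, including the landslide surface of You et al. (2023). Section 4 discusses the scope of the results, and the Appendix contains the proofs.

## 2 Materials and methods

### 2.1 Polynomial surfaces with multiplicative errors

Let $\mathcal P$ be a fixed $p$-dimensional linear space of polynomials on $\mathbb R^d$ of degree at most $k$, where $k\ge1$. We observe sites $s_i$ and responses
$$z_i=m(s_i)\varsigma_i,\qquad i=1,\dots,n,$$
with $\varsigma_i>0$ and $m\in\mathcal P\setminus\{0\}$. The surface $m$ may vanish or change sign.

Call $g\in\mathcal P$ *admissible* if $z_ig(s_i)>0$ for all $i$. For admissible $g$, the MLS criterion is
$$S_n(g)=\sum_{i=1}^n\Big(\log\frac{z_i}{g(s_i)}-\frac1n\sum_{j=1}^n\log\frac{z_j}{g(s_j)}\Big)^2 .$$
It is unchanged when $g$ is multiplied by a positive constant. Let $\tilde m$ be any measurable global minimizer, scaled so that its log residuals sum to zero. Equivalently, $\tilde m$ minimizes $\sum_i\log^2(z_i/g(s_i))$. Under the design below, this sum almost surely has compact sublevel sets for $n\ge p$, so $\tilde m$ exists. We restore the scale with the smearing factor of Duan (1983):
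$$\hat m=\tilde m\cdot\frac1n\sum_{i=1}^n\frac{z_i}{\tilde m(s_i)} .$$

For variable selection, fix a basis of $\mathcal P$ and designate some of its members as penalized. Let $A(g)$ be the set of penalized terms with a nonzero coefficient in $g$. We minimize
$$Q_n(g)=S_n(g)+\lambda_n|A(g)|$$
over admissible $g$. We count terms because a LASSO or SCAD penalty could be driven to zero by shrinking $g$, without changing $S_n$.

### 2.2 Asymptotic framework and sampling design

The sampling region is $R_n=\eta_nR_0$ for a fixed set $R_0\subset\mathbb R^d$. The sites are $s_i=\eta_nU_i$, where the $U_i$ are independent with density $\phi$ on $R_0$. The coordinates in $m$ are not rescaled. Unless stated otherwise, probabilities refer to both the sites and the errors.

### 2.3 Notation and assumptions

We write $|B|$ for the volume of $B\subset\mathbb R^d$ and $\mathbf 1$ for a vector of ones. The letter $C$ denotes positive constants, and $\asymp$ means that a ratio is bounded away from zero and infinity. Put $\varepsilon_i=\log\varsigma_i$ and
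$$\chi(t)=\min(1,t^2),\qquad J_B(f)=\int_B\chi(f(s))\,ds,\qquad J_n=J_{R_n}.$$
The quantity $J_n(q/m)$ measures the information separating $m$ from $m+q$. The perturbations for which it stays bounded form the linear space
$$N(m)=\{q\in\mathcal P: J_{\mathbb R^d}(q/m)<\infty\}.$$

**Assumption 1** (Design). $R_0$ is a bounded Borel set containing a neighborhood of the origin, $\phi$ is bounded away from zero and infinity on $R_0$, and $\eta_n^d\asymp n$.

**Assumption 2** (Spatially correlated errors). Conditionally on the sites, the following hold.

1. $E\varsigma_i=1$, and $E\varepsilon_i=\mu$ for an unknown constant $\mu$.
2. $E|\varepsilon_i|^{2+\delta_0}\le C$ for some $\delta_0>0$.
3. $|\operatorname{Cov}(\varepsilon_i,\varepsilon_j)|+|\operatorname{Cov}(\varsigma_i,\varsigma_j)|\le\gamma(s_i-s_j)$ for a bounded, even, integrable function $\gamma$.

**Assumption 3** (Nugget). $\varepsilon_i=\varepsilon_i'+\zeta_i$, where the $\zeta_i$ are i.i.d., are independent of the sites and the $\varepsilon'_j$, and have a fixed density with finite Fisher information for location.

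Assumption 2 requires neither stationarity nor mixing. Assumption 3 is used only for lower bounds. We write $\xi_i=\varepsilon_i-\mu$.

### 2.4 Asymptotic properties

The first theorem is deterministic and describes how information accumulates.

**Theorem 1** (Classification of rates). *Under Assumption 1, let $m\in\mathcal P$ be nonzero. There are a basis $q_1,\dots,q_p$ of $\mathcal P$ and nonnegative rational numbers $a_j,b_j,c_j$, depending only on $m$ and $\mathcal P$, such that the following hold with*
$$r_j=r_j(n)=n^{a_j}(\log n)^{b_j}(\log\log n)^{c_j},\qquad \Big\|\sum_jt_jq_j\Big\|_n=\max_j r_j|t_j| .$$

*(i) For every sequence $q^{(n)}\in\mathcal P$, the sequence $J_n(q^{(n)}/m)$ is bounded if and only if $\|q^{(n)}\|_n$ is bounded. It tends to zero if and only if $\|q^{(n)}\|_n$ does.*

*(ii) $N(m)$ is spanned by the $q_j$ with $r_j\equiv1$.*

*(iii) For every $\delta>0$ and any fixed norm on $\mathcal P$,*
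$$\liminf_{n\to\infty}\ \inf\Big\{\frac{J_n(q/m)}{\log n}:\operatorname{dist}(q,N(m))\ge\delta\Big\}>0 .$$

In general the basis comes from a resolution of singularities. It is explicit when the monomials of $m$ do not cancel. Let $\mathcal A$ be the set of exponents occurring in $m$, and let $h(w)=\max_{\alpha\in\mathcal A}\alpha^Tw$ be the support function of its Newton polytope.

**Theorem 2** (Newton polytope formula). *Under Assumption 1, suppose that $\mathcal P$ is spanned by monomials and that $|m(s)|\asymp\max_{\alpha\in\mathcal A}|s^\alpha|$ on $\mathbb R^d$. Then the monomials may be taken as the basis in Theorem 1, and $s^\alpha$ has exponent*
$$a_\alpha=\frac1d\max\Big\{(\alpha+\tfrac12\mathbf 1)^Tw-h(w):\ w_1,\dots,w_d\le1,\ \ \mathbf 1^Tw\ge0\Big\}. \tag{2}$$
*Let $M_\alpha$ be the set of maximizers. If $M_\alpha$ is a single point, then $b_\alpha=c_\alpha=0$; otherwise $b_\alpha>0$. If $\mathbf 1^Tw>0$ for some $w\in M_\alpha$, then $b_\alpha=\frac12\dim M_\alpha$ and $c_\alpha=0$.*

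**Remark 1.** A point $w$ represents the region where $|s_l|\asymp\eta_n^{w_l}$ in each coordinate $l$. The constraint $\mathbf 1^Tw\ge0$ discards regions too small to contain a site.

We next show that these are the statistical rates. For a nonzero linear functional $\ell$ on $\mathcal P$, such as a coefficient or the height at a point, put
$$\omega_n(\ell)=\max_j|\ell(q_j)|/r_j .$$

**Theorem 3** (Attainment and optimality). *Under Assumptions 1 and 2, let $m\in\mathcal P$ be nonzero.*

*(i) If the true surface is $m_n$ and $\|m_n-m\|_n$ is bounded, in particular if $m_n=m$, then*
$$\|\hat m-m_n\|_n=O_p(1),\qquad \ell(\hat m)-\ell(m_n)=O_p(\omega_n(\ell)).$$

*(ii) If Assumption 3 also holds, there are $m_n$ with $\|m_n-m\|_n=1$ such that every sequence of estimators $T_n$ satisfies*
$$\liminf_{n\to\infty}\ \max_{g\in\{m,m_n\}}P_g\big(|T_n-\ell(g)|\ge\omega_n(\ell)/2\big)>0 .$$
*This holds even if the law of the errors is known.*

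*(iii) If $\ell$ vanishes on $N(m)$, then $\ell(\hat m)$ is consistent at $m$. Otherwise, under Assumption 3, there is a fixed $m'\in m+N(m)$ such that no estimator of $\ell$ is consistent at both $m$ and $m'$.*

Order the basis so that $r_j\to\infty$ exactly for $j\le p'$. Put $\psi_j=q_j/(r_jm)$ and $\psi=(\psi_1,\dots,\psi_{p'})^T$, and define the normalized errors $\hat t_j$ by
$$\tilde m=e^\mu\Big(m+\sum_{j=1}^p\hat t_jq_j/r_j\Big).$$

**Theorem 4** (Asymptotic linearity and normality). *Under Assumptions 1 and 2, suppose that $\sup_{R_n}\|\psi\|\to0$. Then $G_n=\sum_i\psi(s_i)\psi(s_i)^T$ and its inverse are $O_p(1)$, and*
$$(\hat t_1,\dots,\hat t_{p'})^T=G_n^{-1}\sum_{i=1}^n\psi(s_i)\xi_i+o_p(1).$$
*If the $\varepsilon_i$ are jointly Gaussian given the sites, the leading term is conditionally normal with mean zero and covariance*
$$G_n^{-1}\Big(\sum_{i,j}\psi(s_i)\psi(s_j)^T\operatorname{Cov}(\varepsilon_i,\varepsilon_j)\Big)G_n^{-1}.$$

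Under this condition, coefficients that cannot be estimated do not disturb the limit law of the others. For selection we use the identifiability condition
$$g\in m+N(m)\ \text{ and }\ |A(g)|\le|A(m)|\quad\Longrightarrow\quad A(g)=A(m). \tag{3}$$
It holds, for example, when every penalized coefficient vanishes on $N(m)$.

**Theorem 5** (Oracle property). *Under Assumptions 1 and 2, let $\hat g$ be a global minimizer of $Q_n$.*

*(i) If (3) holds, $\lambda_n\to\infty$ and $\lambda_n=o(\log n)$, then $P(A(\hat g)=A(m))\to1$. On this event, $\hat g$ minimizes $S_n$ over the true submodel.*

*(ii) If (3) fails at $g$ and Assumption 3 holds, then no selection procedure is consistent at both $m$ and $g$.*

*(iii) Let $\mathcal P$ be the quadratics in $s=(x,y)$, with all nonconstant monomials penalized, and let $m=1+\theta x+x^2+y^2$. If $\liminf\lambda_n/\log n>0$, then for all sufficiently small $\theta\neq0$ condition (3) holds but $P(A(\hat g)=A(m))\to0$.*

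**Remark 2.** The order $\log\log n$ of Hannan and Quinn (1979) works for every surface satisfying (3). The BIC order $\log n$ does not.

## 3 Worked examples

### 3.1 Test surfaces

*Surfaces that grow in every direction.* Suppose that $m\asymp1+\|s\|^k$ and $\mathcal P$ consists of all polynomials of degree at most $k$. Then $h(w)=k\max(0,w_1,\dots,w_d)$, and the maximizers in (2) are multiples of $\mathbf 1$. A coefficient of degree $k-j$ has rate $n^{1/2-j/d}$ if $j<d/2$, rate $(\log n)^{1/2}$ if $j=d/2$, and rate one if $j>d/2$. In the plane, only the top two degrees have diverging rates.

*A valley that the sites miss.* Let $m=1+x^4y^2$. Under independent lognormal errors, the expected Fisher information in the direction $x$ has order $\int_{R_n}x^2/m^2\asymp n^{1/2}$. However,
$$\int\chi(x/m)\,dy\le C\min(1,|x|^{-3/2}),$$
so $x\in N(m)$. Its coefficient cannot be estimated consistently although this information diverges.

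*A curved valley.* For $m=1+(y-x^2)^2$ we have $\int_{R_n}m^{-2}\asymp n^{1/4}$. A constant perturbation thus becomes visible at size $n^{-1/8}$. Formula (2) would assign it rate one, so the hypothesis of Theorem 2 cannot be dropped.

*An iterated logarithm.* In three variables $(x,y,v)$, let $m=x^2y^2v^2(1+y^2+x^2v^2)$. The coefficient of $xyv$ has rate $\log n\cdot\log\log n$, as computed in the Appendix.

### 3.2 The landslide example

You et al. (2023) fit the full quadratic model to an object with surface
$$m(x,y)=0.07(y-2)^2-1.98(y-2)+16 .$$
Its discriminant is negative, so $m\asymp1+y^2$ and Theorem 2 applies. Table 1 gives its increasing-domain rates together with those of other surfaces in the same model.

| True surface | $1$ | $x$ | $y$ | $x^2$ | $y^2$ | $xy$ |
|---|---|---|---|---|---|---|
| Flat, $1$ | $n^{1/2}$ | $n$ | $n$ | $n^{3/2}$ | $n^{3/2}$ | $n^{3/2}$ |
| Landslide, $\asymp1+y^2$ | $n^{1/4}$ | $n^{3/4}$ | $n^{1/4}$ | $n^{5/4}$ | $n^{1/2}$ | $n^{3/4}$ |
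| Bowl, $1+x^2+y^2$ | $1$ | $(\log n)^{1/2}$ | $(\log n)^{1/2}$ | $n^{1/2}$ | $n^{1/2}$ | $n^{1/2}$ |
| Slope, $y$ | $n^{1/2}$ | $n$ | $n^{1/2}$ | $n^{3/2}$ | $n$ | $n$ |
| Saddle, $xy$ | $\log n$ | $n^{1/2}$ | $n^{1/2}$ | $n$ | $n$ | $n^{1/2}$ |

*Table 1: Rates of the six coefficients. Under Assumption 3, a coefficient with rate one is not consistently estimable.*

For the landslide, only the coefficient of $y^2$ has rate $\sqrt n$, and the three absent terms are estimated most accurately.

Every strictly positive polynomial of degree at most two in the plane reduces to one of the first three rows by an affine change of coordinates. The proof of Theorem 1 is unaffected by such a change. In these rows $\sup_{R_n}\|\psi\|$ has order $n^{-1/2}$, $n^{-1/4}$ and $(\log n)^{-1/2}$, respectively, and $N(m)$ contains only constants. Theorems 4 and 5(i) therefore apply to all these surfaces when the intercept is unpenalized.

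## 4 Summary and discussion

We have classified the increasing-domain rates for polynomial surfaces with multiplicative errors. Under Assumptions 1 and 2, one estimator attains them at every surface, and under Assumption 3 they are locally minimax. The rates depend on the surface and the model space, but not on the shape of the region, the sampling density or the correlation structure.

The degree is fixed throughout, and we study global minimizers without addressing their computation. The lower bounds use a nugget, and smoother errors may allow faster rates. Theorem 4 does not cover surfaces for which a few sites carry a fixed share of the information about an estimable coefficient. We have not derived the limit law in that case, nor treated mixed-domain asymptotics.

## Appendix A: Proofs

We first collect four published results. A *unit* is a nonvanishing real-analytic function.

**Lemma 1.**

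*(a) (Brudnyi and Ganzburg, 1973.) If $B\subset\mathbb R^d$ is a convex body, $F\subset B$ has positive volume and $P$ is a polynomial of degree at most $k$, then $\sup_B|P|\le(4d|B|/|F|)^k\sup_F|P|$.*

*(b) (Hoffman, 1952.) The distance from a point to a nonempty polyhedron $\{w:Aw\le b\}$ is at most $C$ times its largest constraint violation, where $C$ depends only on $A$.*

*(c) (Hironaka, 1964; see Watanabe, 2009, Chapter 2.) For a nonzero polynomial $F$ on $\mathbb R^d$, there are a real-analytic manifold $X$ and a proper analytic map $\pi:X\to\mathbb R^d$ that is a diffeomorphism over $\{F\ne0\}$. Each point of $X$ is the origin of local coordinates in which $F\circ\pi$ and the Jacobian of $\pi$ are monomials times units.*

*(d) (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1.) Let $\mathcal F$ be a pointwise measurable VC-subgraph class with envelope $F$. For each finite measure $Q$ and $0<\delta\le1$, it has a $\delta\|F\|_{L^2(Q)}$-net in $L^2(Q)$ with at most $C\delta^{-D}$ members. For i.i.d. $s_i$,*
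$$E\sup_{f\in\mathcal F}\Big|\sum_{i=1}^n\big(f(s_i)-Ef(s_i)\big)\Big|\le C\big(nEF(s_1)^2\big)^{1/2}.$$
*Here $C$ and $D$ depend only on the VC index.*

We often use the elementary inequalities
$$\chi(st)\le\max(1,s^2)\chi(t),\qquad \chi\Big(\sum_{j=1}^pt_j\Big)\le p\sum_j\chi(t_j),\qquad \chi(s+t+st)\le8\chi(s)+8\chi(t). \tag{4}$$

The next lemma says that shrinking a rational function reduces $J$ despite the truncation. Its proof is the Calderón–Zygmund stopping argument (Stein, 1993).

**Lemma 2.** *Let $Q$ be a cube and $f=q/m$ with $q\in\mathcal P$. If $J_Q(f)\le2^{-d-1}|Q|$, then $J_Q(\delta f)\le C\delta^{1/(2k)}J_Q(f)$ for $0<\delta\le1$, where $C=C(k,d)$.*

*Proof.* Let $F_T=\{s\in Q:|f|>T\}$, so that $|F_1|\le J_Q(f)$. Consider the maximal dyadic subcubes $B$ of $Q$ with $|F_1\cap B|>2^{-d-1}|B|$. They cover $F_1$ up to a null set and have total volume at most $2^{d+1}|F_1|$. By maximality, $|F_1\cap B|\le|B|/2$.

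Thus $|q|\le|m|$ on half of $B$, and Lemma 1(a) gives $\sup_B|q|\le(8d)^k\sup_B|m|$. On $F_T\cap B$ we then have $|m|\le(8d)^kT^{-1}\sup_B|m|$. Applying Lemma 1(a) to $m$ gives $|F_T\cap B|\le32d^2T^{-1/k}|B|$. Hence $|F_T|\le CT^{-1/k}J_Q(f)$ for $T\ge1$. Finally,
$$J_Q(\delta f)\le|F_T|+\delta^2T^2J_Q(f),$$
and we take $T=\delta^{-1/2}$. ∎

Let $\Pi\subset\mathbb R^d$ be a rational polyhedron that contains $0$ and has nonempty interior. Let $\kappa$ be a rational linear form such that $\Pi\cap\{\kappa\ge0\}$ is bounded, and let $\beta$ be a minimum of finitely many rational linear forms. A *polyhedral integral* is a function
$$I_L(t)=\int_{L\Pi}e^{\kappa(w)}\chi\big(te^{\beta(w)}\big)\,dw,\qquad L\ge1 .$$
Let $a$ be the maximum of $\beta+\kappa/2$ on $\Pi\cap\{\kappa\ge0\}$, and let $M$ be the set of maximizers. The number $a$ is rational and nonnegative.

**Lemma 3.** *There are rational numbers $b,c\ge0$ and $\vartheta>0$ such that the following hold with $\rho(L)=e^{aL}L^b(\log L)^c$.*

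*(i) For each sufficiently small $\delta>0$ and all $L\ge L_0(\delta)$,*
$$C^{-1}\delta^{\vartheta}\le I_L(\delta/\rho(L))\le C\delta^{\vartheta/2}.$$

*(ii) If $M$ is a point, then $b=c=0$; otherwise $b>0$. If $\kappa>0$ somewhere on $M$, then $b=\frac12\dim M$ and $c=0$.*

*(iii) If $\rho\not\equiv1$, then $\liminf_{L\to\infty}I_L(t)/L>0$ for every $t\ne0$.*

*Proof.* Put $t=e^{-aL-\tau}$ with $\tau\ge0$. The integrand is $e^{\Phi}$, where
$$\Phi=\min(\kappa,\ \kappa+2\beta-2aL-2\tau)$$
is concave and has compact superlevel sets in $L\Pi$. By the definition of $a$, its maximum is zero for $\tau=0$, attained exactly on $LM$, and is negative for $\tau>0$. The maximum is the value of a rational parametric linear program and is homogeneous in $(L,\tau)$. It therefore equals $-\vartheta\tau$ when $\tau/L$ is small, for some rational $\vartheta>0$.

Let $K=\{w\in L\Pi:\Phi\ge-\vartheta\tau-1\}$. By concavity, for $y\ge1$ the set $\{w\in L\Pi:\Phi\ge-\vartheta\tau-y\}$ lies in the $y$-fold dilate of $K$ about a maximizer. Integrating over $y$ gives
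$$I_L(t)\asymp e^{-\vartheta\tau}|K| .$$

The polytope $K$ has positive volume. Its constraints have fixed normals and right sides affine in $(L,\tau)$. Each vertex is thus one of finitely many affine functions of $(L,\tau)$, and the feasibility of a candidate vertex is decided by the signs of finitely many affine functions. Moreover, $|K|$ is comparable to the largest volume of a simplex on its vertices. Each such volume is the absolute value of a polynomial in $(L,\tau)$.

Take $\tau_0$ large and restrict to $\tau_0\le\tau\le(\log L)^2$ with $L$ large. In this range, each of the finitely many nonzero polynomials above has the sign and order of its leading monomial, where powers of $L$ are compared first. So the list of vertices is fixed, and for some integers $i,j\ge0$,
$$I_L(e^{-aL-\tau})\asymp e^{-\vartheta\tau}L^i\tau^j. \tag{5}$$

We claim that $i=\dim M$. By (4), the integrals at $\tau=\tau_0$ and $\tau=0$ are comparable. At $\tau=0$, Lemma 1(b) places $K$ within a bounded distance of $LM$. Conversely, fix $w^*\in M$ and a ball $B_0\subset\Pi$. Then $K$ contains $LM$ and the ball $Lw^*+\epsilon(B_0-w^*)$ for a small fixed $\epsilon$, and hence their convex hull. So $|K|\asymp L^{\dim M}$, which proves the claim.

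If $i=0$, set $b=c=0$. Otherwise set $b=i/\vartheta$ and $c=j/\vartheta$. Substituting $\tau=b\log L+c\log\log L+\log(1/\delta)$ in (5) proves (i) and the first part of (ii).

Suppose that $\kappa(w^*)>0$ for some $w^*\in M$. By concavity, $w^*$ maximizes $\beta+\kappa/2$ on all of $\Pi$, so $\vartheta=2$. Let $M'$ be the set of maximizers on $\Pi\cap\{\kappa\ge-1\}$. It agrees with $M$ near $w^*$, so it has dimension $i$. In the range of (5),
$$K\subset\{w\in L\Pi:\ \kappa\ge-L,\ \ \kappa+2\beta\ge2aL-1\}.$$
By Lemma 1(b), this set is within a bounded distance of $LM'$. Hence $|K|\le CL^i$ and $j=0$, which completes (ii).

If $\rho\not\equiv1$, then $M$ contains a point $w^*\neq0$. Both $\kappa$ and $\kappa+2\beta$ are nonnegative at $Lw^*$ and bounded below on $B_0$. By concavity, for fixed $t\neq0$ the integrand is bounded away from zero on the convex hull of $B_0$ and $Lw^*$. This hull has volume at least $L/C$, which proves (iii). ∎

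The next lemma reduces all perturbations at once to finitely many polyhedral integrals.

**Lemma 4.** *Let $Q(L)=[-e^L,e^L]^d$. There are finitely many linear forms $\ell_\nu$ on $\mathcal P$ and polyhedral integrals $I^\nu$ such that, for all large $L$ and all $q\in\mathcal P$,*
$$C^{-1}\sum_\nu I^\nu_{L-C}(\ell_\nu(q))\le J_{Q(L)}(q/m)\le C\sum_\nu I^\nu_{L+C}(\ell_\nu(q)). \tag{6}$$

*Proof.* In this proof, subscripts on $s$ denote coordinates.

*Step 1: charts.* Cover $\mathbb R^d$ by $[-1,1]^d$ and the $d$ regions $\{|s_l|=\|s\|_\infty\ge1\}$. In the $l$th region use the coordinates $y_l=1/s_l$ and $y_j=s_j/s_l$ for $j\ne l$, so that $y\in[-1,1]^d$. Then $\bar q(y)=y_l^kq(s)$ is a polynomial depending linearly on $q$, and
$$q/m=\bar q/\bar m,\qquad ds=|y_l|^{-d-1}dy .$$
Also $\|s\|_\infty\asymp|y_l|^{-1}$ when $y$ is bounded. Apply Lemma 1(c) to $y_l\bar m$. For the central cube, put $y=s$ and $\bar q=q$, and apply it to $m$.

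An analytic factor of a monomial times a unit has the same form. So near each point of $\pi^{-1}([-1,1]^d)$ there are coordinates $u\in(-\epsilon,\epsilon)^d$ in which
$$|q/m|\asymp|u^{-\alpha_0}G_q(u)|,\qquad ds\asymp|u^{\iota-\mathbf 1}|\,du,\qquad 1+\|s\|_\infty\asymp|u^{-\sigma}| .$$
Here $G_q=\bar q\circ\pi$, the vectors $\alpha_0$ and $\sigma$ have nonnegative integer entries, and $\iota\in\mathbb Z^d$. We have $\iota_j\ge1$ whenever $\sigma_j=0$. The map $u\mapsto s$ is injective off a null set.

*Step 2: finitely many Taylor coefficients suffice.* This is a linear version of a finiteness argument of Denef and van den Dries (1988). Write $G_q(u)=\sum_\alpha\ell_\alpha(q)u^\alpha$. Since $\mathcal P$ is finite-dimensional, $\|\ell_\alpha\|\le C^{1+|\alpha|}$.

Let $V_\alpha$ be the span of the $\ell_{\alpha'}$ with $\alpha'\le\alpha$ coordinatewise. For each $r\le p$, the set $\{\alpha:\dim V_\alpha\ge r\}$ has finitely many minimal elements by Dickson's lemma. Let $D$ bound all their coordinates, and put $\bar\alpha_j=\min(\alpha_j,D)$. Then $V_\alpha=V_{\bar\alpha}$ for every $\alpha$. As there are finitely many $\bar\alpha$,
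$$|\ell_\alpha(q)|\le C\|\ell_\alpha\|\max_{\alpha'\le\bar\alpha}|\ell_{\alpha'}(q)| .$$
Put $H_q(u)=\max_{\alpha\le D\mathbf 1}|\ell_\alpha(q)u^\alpha|$. For small $u$, uniformly in $q$,
$$\sum_{\alpha\ne\bar\alpha}|\ell_\alpha(q)u^\alpha|\le CH_q(u)\sum_{\alpha\neq\bar\alpha}(C\|u\|_\infty)^{|\alpha-\bar\alpha|}\le C\|u\|_\infty H_q(u). \tag{7}$$

Divide the chart into dyadic boxes $\prod_j\pm[\epsilon2^{-l_j-1},\epsilon2^{-l_j}]$ with integers $l_j\ge0$. Rescale a box to $[1,2]^d$. The sum over $\alpha\le D\mathbf 1$ becomes a polynomial whose largest coefficient is comparable to $H_q$ on the box. By equivalence of norms and Lemma 1(a), its absolute value is at least $H_q/C$ on half of the box, with $C=C(D,d)$. By (7), for small $\epsilon$ we have $|G_q|\le CH_q$ everywhere and $|G_q|\ge H_q/C$ on half of each box. Hence, for each box $B$,
$$\int_B\chi(q/m)\,ds\asymp\sum_{\alpha\le D\mathbf 1}\int_B\chi\big(\ell_\alpha(q)u^{\alpha-\alpha_0}\big)|u^{\iota-\mathbf 1}|\,du .$$

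*Step 3: summation.* Substitute $|u_j|=\epsilon e^{-w_j}$. A box whose image meets $Q(L)$ lies in $\{\sigma^Tw\le L+C\}$. A box meeting $\{\sigma^Tw\le L-C\}$ has its image in $Q(L)$. Summing over boxes gives polyhedral integrals with
$$\Pi=\{w\ge0:\sigma^Tw\le1\},\qquad\kappa(w)=-\iota^Tw,\qquad\beta(w)=(\alpha_0-\alpha)^Tw .$$
The set $\Pi\cap\{\kappa\ge0\}$ is bounded because $\iota_j\ge1$ when $\sigma_j=0$.

Since $\pi$ is proper, finitely many of these charts cover $\mathbb R^d$ up to a null set. The integral $J_{Q(L)}$ is at most the sum of their contributions and at least each single contribution. This proves (6). ∎

**Proof of Theorem 1.** Let $L=\log\eta_n$, so that $Q(L-C)\subset R_n\subset Q(L+C)$. This is the only property of $R_n$ that we use. Let $\rho_\nu$ be the function given by Lemma 3 for $I^\nu$. It satisfies $\rho_\nu(L\pm C)\asymp\rho_\nu(L)$. Put
$$[q]_n=\max_\nu\rho_\nu(L)|\ell_\nu(q)| .$$

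Let $q=q^{(n)}$. By (6), Lemma 3(i) and monotonicity of $I^\nu_L(t)$ in $|t|$, we have $J_n(q/m)\to0$ if and only if $[q]_n\to0$. The same holds with $Q(L-C)$ in place of $R_n$.

If $[q]_n$ is bounded, then $J_n(\delta q/m)$ is bounded for a small fixed $\delta$, and so is $J_n(q/m)$ by (4). Conversely, suppose that $J_n(q/m)$ is bounded. Lemma 2 gives $J_{Q(L-C)}(\delta_nq/m)\to0$ for every sequence $\delta_n\to0$. So $\delta_n[q]_n\to0$ for every such sequence, and $[q]_n$ is bounded.

The forms $\ell_\nu$ span the dual of $\mathcal P$, because by (6) a polynomial annihilated by all of them vanishes. List them in nonincreasing order of growth of $\rho_\nu$, and discard each form that lies in the span of its predecessors. The remaining forms $\ell_1,\dots,\ell_p$ are a basis of the dual, and
$$[q]_n\asymp\max_{j\le p}\rho_j(L)|\ell_j(q)| .$$
Let $q_1,\dots,q_p$ be the dual basis. If $\rho_j$ has exponents $(a,b,c)$, set $(a_j,b_j,c_j)=(a/d,b,c)$. Then $\rho_j(L)\asymp r_j$, which proves (i).

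Part (ii) is (i) for a constant sequence. If $\operatorname{dist}(q,N(m))\ge\delta$, then $|\ell_j(q)|\ge\delta/C$ for some $j$ with $r_j\not\equiv1$. Now (iii) follows from (6) and Lemma 3(iii). ∎

**Proof of Theorem 2.** Use the dyadic boxes $\prod_j\pm[2^{l_j},2^{l_j+1}]$, $l\in\mathbb Z^d$, in the original coordinates. Let $w$ be the vector of logarithms of the absolute coordinates, so that $|m|\asymp e^{h(w)}$. As in Step 2 above, $q=\sum\theta_\alpha s^\alpha$ satisfies $|q|\le C\max_\alpha|\theta_\alpha s^\alpha|$, and the reverse inequality holds up to a constant on half of each box. Thus (6) holds with the coefficient forms $\ell_\alpha(q)=\theta_\alpha$ and
$$\Pi=\{w\le\mathbf 1\},\qquad\kappa(w)=\mathbf 1^Tw,\qquad\beta(w)=\alpha^Tw-h(w).$$
These forms are already a basis of the dual. Lemma 3 and the proof of Theorem 1 give the result. ∎

**Computations for Section 3.** Two of the stated rates need (5) rather than the rules in Theorem 2. In both cases $a=0$, and we write $W=\mathbf 1^Tw$.

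For the intercept of the saddle, $\Phi=\min(W,-W-2\tau)$. So $\vartheta=1$ and $K=\{w\le L\mathbf 1:|W+\tau|\le1\}$, which has area of order $L$. The rate is $\log n$.

For the coefficient of $xyv$,
$$\Phi=\min\big(W,\ -W-4\max(0,w_2,w_1+w_3)-2\tau\big),$$
and again $\vartheta=1$. On $K$, the coordinates $W$, $w_2$ and $w_1$ range over intervals with lengths of order $1$, $\tau$ and $L$. Hence $|K|\asymp L\tau$ and $b=c=1$.

We turn to the estimator. Let $H\ge0$ be a fixed function, and let the weights $a_i$ depend on the sites and satisfy $a_i^2\le H(s_i)$. Assumptions 1 and 2 and the inequality $2|a_ia_j|\le a_i^2+a_j^2$ give
$$E\Big[\Big(\sum_ia_i\xi_i\Big)^2\,\Big|\,\text{sites}\Big]\le W_H:=\sum_{i,j}H(s_i)\gamma(s_i-s_j),\qquad EW_H\le CnEH(s_1). \tag{8}$$

Let $V=\{q/m:q\in\mathcal P\}$. Every candidate surface can be written as $g=e^\mu m(1+f)$ with $f\in V$. It is admissible exactly when $1+f(s_i)>0$ for all $i$. In that case put $u_i=\log(1+f(s_i))$ and
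$$\Delta(f)=\sum_i\log^2\frac{z_i}{g(s_i)}-\sum_i\xi_i^2=\|u\|^2-2u^T\xi .$$
Also put $\bar J(f)=nE\chi(f(s_1))$, so that $\bar J\asymp J_n$. The following bound uses peeling with local envelopes, in the spirit of Han and Wellner (2018).

**Lemma 5.** *Under Assumptions 1 and 2, there are $C,\upsilon>0$, not depending on $n$ or $m$, such that for every $K_0\ge1$, with probability at least $1-CK_0^{-\upsilon}$,*
$$\Delta(f)\ge\tfrac14\|u\|^2+\tfrac1{24}\bar J(f)-K_0\qquad\text{for all admissible }f .$$

*Proof.* Fix $K\ge1$ and let $B_K=\{f\in V:\bar J(f)\le K\}$.

*Step 1: an envelope.* Suppose that $K<n$. Nonzero elements of $V$ are nonzero almost everywhere, so $\bar J(f)\to n$ as $f\to\infty$ in $V$. Thus $B_K$ is a compact neighborhood of zero. Choose $f_1,\dots,f_p\in B_K$ with maximal absolute determinant. By Cramer's rule, every $f\in B_K$ equals $\sum_jt_jf_j$ with $|t_j|\le1$. Put $H=\chi(2\sum_j|f_j|)$. If $K\ge n$, put $H\equiv1$.

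In both cases $nEH(s_1)\le4p^2K$ and $\chi(f)\le H\le1$ for $f\in B_K$. On the set $\Omega=\{H<1\}$ we have $|f|\le1/2$ and $f^2\le H$. Since $1\in V$, the values $H_i=H(s_i)$ are positive.

*Step 2: the design.* For fixed $(s,t)$, the condition $\chi(f(s))>t$ is decided by at most two affine inequalities in the coefficients of $f$. So $\{\chi(f):f\in B_K\}$ is a VC-subgraph class with index bounded in terms of $p$. Lemma 1(d) gives
$$E\sup_{f\in B_K}\Big|\sum_i\chi(f(s_i))-\bar J(f)\Big|\le CK^{1/2}.$$
For admissible $f$ we also have $\chi(f(s_i))\le3u_i^2$.

*Step 3: the errors.* Let $T\ge1$, and let $\bar u_i$ be $u_i$ clipped to $[-T,T]$. Write
$$u_i=f(s_i)1_\Omega(s_i)+v_i+(u_i-\bar u_i),\qquad v_i=\bar u_i-f(s_i)1_\Omega(s_i).$$
We bound the product of each term with $\xi$.

The first term is absent if $K\ge n$. Otherwise we expand $f$ in the basis $f_j$ and use (8), which gives
$$E\sup_{f\in B_K}\Big|\sum_if(s_i)1_\Omega(s_i)\xi_i\Big|\le CK^{1/2}.$$

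For the second term, $v=\log(1+f)-f$ on $\Omega$, so $|v|\le f^2\le H$ there. Off $\Omega$, $v$ is the clipped logarithm, which we define as $-T$ when $f\le-1$. Hence $|v|\le TH$ everywhere. For fixed $(s,t)$, the condition $v(s)>t$ confines $f(s)$ to an interval. So these functions also form a VC-subgraph class with index bounded in terms of $p$.

Apply Lemma 1(d) with the measure that gives mass $1/H_i$ to $s_i$. We obtain a net of at most $C\delta^{-D}$ functions, determined by the sites, such that each $v$ has a net member $v'$ with $\sum_i(v_i-v_i')^2/H_i\le\delta^2T^2\sum_iH_i$. Then
$$\Big|\sum_i(v_i-v'_i)\xi_i\Big|\le\delta T\Big(\sum_iH_i\Big)^{1/2}\Big(\sum_iH_i\xi_i^2\Big)^{1/2}.$$
Bound the maximum over the net by the root of the sum of squares, and use (8). With $\delta=K^{-1/(D+2)}$, we get
$$E\sup_{f\in B_K}\Big|\sum_iv_i\xi_i\Big|\le CT\big(\delta^{-D/2}K^{1/2}+\delta K\big)\le CTK^{1-1/(D+2)} .$$

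The third term is nonzero only if $|u_i|>T$, which forces $H_i=1$. Treating $|\xi_i|\le T/4$ and $|\xi_i|>T/4$ separately gives
$$2\sum_i|u_i-\bar u_i||\xi_i|\le\tfrac12\|u\|^2+2\sum_iH_i\xi_i^21\{|\xi_i|>T/4\}.$$
The last sum has expectation at most $CKT^{-\delta_0}$.

*Step 4: peeling.* Take $T=K^{1/(2D+4)}$. Steps 2 and 3 give $\upsilon>0$ and a variable $Z_K\ge0$ with $EZ_K\le CK^{1-\upsilon}$ such that, for all admissible $f\in B_K$,
$$2u^T\xi\le\tfrac12\|u\|^2+Z_K,\qquad\bar J(f)\le3\|u\|^2+Z_K .$$
Therefore $\Delta(f)\ge\frac14\|u\|^2+\frac1{12}\bar J(f)-2Z_K$.

By Markov's inequality, with probability at least $1-CK_0^{-\upsilon}$ we have $Z_K\le K/96$ for all $K\in\{K_0,2K_0,4K_0,\dots\}$. For a given $f$, take the smallest such $K$ with $f\in B_K$. Then $K\le K_0+2\bar J(f)$, and the lemma follows. ∎

**Proof of Theorem 3.**

*Proof of (i).* Apply Lemma 5 with true surface $m_n$, and write $\tilde m=e^\mu m_n(1+f)$. Since $\Delta(f)\le\Delta(0)=0$,
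$$\|u\|^2+J_n(f)=O_p(1). \tag{9}$$
By definition, $\hat m/m_n=(1+f)\,n^{-1}\sum_i\varsigma_ie^{-u_i}$. Assumption 2 gives $n^{-1}\sum_i\varsigma_i=1+O_p(n^{-1/2})$ and $\sum_i\varsigma_i^2=O_p(n)$. By (9), $\sum_i(e^{-u_i}-1)^2=O_p(1)$. The Cauchy–Schwarz inequality now gives
$$n^{-1}\sum_i\varsigma_ie^{-u_i}=1+O_p(n^{-1/2}).$$
By (4), $J_n(\hat m/m_n-1)=O_p(1)$. Theorem 1(i) shows that $J_n(m_n/m-1)$ is bounded, so (4) also gives $J_n(\hat m/m-1)=O_p(1)$.

Since Theorem 1(i) holds for all sequences, $\sup\{\|q\|_n:J_n(q/m)\le K\}$ is bounded for large $n$, for each $K$. Hence $\|\hat m-m\|_n=O_p(1)$. The triangle inequality and $|\ell(q)|\le p\,\omega_n(\ell)\|q\|_n$ finish the proof.

*Proof of (ii) and (iii).* The data are obtained from the i.i.d. pairs $(s_i,m(s_i)e^{\zeta_i})$ by a randomization that does not depend on the surface. It therefore suffices to bound the Hellinger affinity of these pairs under $m$ and $m+q$.

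Put $f=q/m$. At a site with $|f|\le1/2$, the two surfaces have the same sign, and the logarithms of their absolute values differ by at most $2|f|$. Finite Fisher information then bounds one minus the conditional affinity by $Cf^2$. At other sites we bound it by one. The affinity of the whole sample is thus at least
$$\big(1-CJ_n(q/m)/n\big)_+^n .$$
The two error probabilities of any test sum to at least half the squared affinity. They cannot both tend to zero, even along a subsequence, when $J_n(q/m)$ is bounded.

For (ii), take $m_n=m+q_j/r_j$, where $j$ attains the maximum defining $\omega_n(\ell)$. Then $|\ell(m_n)-\ell(m)|=\omega_n(\ell)$, and $J_n(m_n/m-1)$ is bounded by Theorem 1(i). Apply the testing bound to the test that chooses the value of $\ell$ nearer to $T_n$.

For (iii), Theorem 1(ii) shows that $\omega_n(\ell)\to0$ when $\ell$ vanishes on $N(m)$. Otherwise take $m'=m+q$ with $q\in N(m)$ and $\ell(q)\neq0$. The surface $m'$ is nonzero because $m\notin N(m)$, and the testing bound applies. ∎

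**Proof of Theorem 4.** Let $\epsilon_n=\sup_{R_n}\|\psi\|$ and $f=\sum_{j\le p}\hat t_j\psi_j$. By (9) and Theorem 1(i), both $\|u\|$ and all $\hat t_j$ are $O_p(1)$.

For a unit vector $t$ and large $n$, we have $J_n(t^T\psi)=\int_{R_n}(t^T\psi)^2$. By Theorem 1(i), this is bounded away from zero and infinity uniformly in $t$. The same is then true of the eigenvalues of $EG_n$. The entries of $G_n$ have variance $O(\epsilon_n^2)$, which proves the claim about $G_n$.

The admissible set is open, so the minimizer satisfies
$$\sum_i\psi(s_i)e^{-u_i}(\xi_i-u_i)=0. \tag{10}$$
Choose $D_n\to\infty$ with $\epsilon_nD_n^d\to0$. The sites with $\|s_i\|\le D_n$ contribute $o_p(1)$ to (10), to $\sum_i\psi(s_i)\xi_i$ and to $G_n$. Let $\sum'$ denote summation over the other sites.

The function $F=\sum_{j>p'}|\psi_j|$ does not depend on $n$, and $J_{\mathbb R^d}(F)<\infty$. Hence $E\sum'\chi(F(s_i))\to0$. It follows that $\sum'F(s_i)^2=o_p(1)$ and that $f$ is uniformly $o_p(1)$ at these sites. There,
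$$e^{-u_i}(\xi_i-u_i)=\xi_i-f(s_i)-\xi_if(s_i)+O\big((1+|\xi_i|)f(s_i)^2\big).$$

With probability tending to one, $\psi_j^2=\chi(\psi_j)$ at all these sites for every $j\le p$. Also, $\bar J(\psi_j)$ is bounded. So the remainder contributes $O_p(\epsilon_n)$ to (10), by taking the expectation of $\sum_i(1+|\xi_i|)\chi(\psi_j(s_i))$. By (8),
$$\sum\nolimits'\psi(s_i)\xi_if(s_i)=\sum_j\hat t_j\sum\nolimits'\psi(s_i)\psi_j(s_i)\xi_i=O_p(\epsilon_n).$$
Finally, the Cauchy–Schwarz inequality and $\sum'F(s_i)^2=o_p(1)$ give
$$\sum\nolimits'\psi(s_i)f(s_i)=G_n(\hat t_1,\dots,\hat t_{p'})^T+o_p(1).$$
Substituting in (10) proves the expansion. Given the sites, its leading term is linear in $\xi$, which proves the Gaussian statement. ∎

**Proof of Theorem 5.**

*Proof of (i).* Scale $\hat g$ so that its log residuals sum to zero, and write $\hat g=e^\mu m(1+f)$. Then $S_n(\hat g)=\|\xi\|^2+\Delta(f)$, while $S_n(m)\le\|\xi\|^2$. Hence
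$$\Delta(f)+\lambda_n|A(\hat g)|\le\lambda_n|A(m)| .$$
By Lemma 5, $|A(\hat g)|\le|A(m)|$ with probability tending to one, and $J_n(f)=O_p(\lambda_n)=o_p(\log n)$.

Let $A\neq A(m)$ be a set of penalized terms with $|A|\le|A(m)|$, and put $\mathcal P_A=\{g:A(g)\subset A\}$. By (3), the affine subspaces $\mathcal P_A-m$ and $N(m)$ are disjoint, so they are a positive distance apart. If $A(\hat g)=A$, then $fm\in\mathcal P_A-m$, and Theorem 1(iii) gives $J_n(f)\ge C^{-1}\log n$. This event has probability tending to zero, and there are finitely many sets $A$.

On the event $A(\hat g)=A(m)$, no member of $\mathcal P_{A(m)}$ has a larger penalty than $\hat g$. So $\hat g$ minimizes $S_n$ on that submodel.

*Proof of (ii).* The supports of $m$ and $g$ differ, and $J_n(g/m-1)$ is bounded. The testing bound in the proof of Theorem 3 applies.

*Proof of (iii).* Let $|\theta|\le1$. By Theorem 2, $N(m)$ consists of the constants, so (3) holds. For $g=e^\mu(1+x^2+y^2)$ we have
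$$|u_i|\le\frac{2|\theta|\,\|s_i\|}{1+\|s_i\|^2}.$$
Thus $\|u\|^2$ has mean at most $C\theta^2\log n$ and bounded variance. By (8), $u^T\xi=O_p((\log n)^{1/2})$. Therefore
$$S_n(g)\le\|\xi\|^2+C\theta^2\log n+o_p(\log n).$$
Lemma 5 gives $\min S_n\ge\|\xi\|^2-O_p(1)$. The surface $g$ has two penalized terms and $m$ has three. If $C\theta^2<\liminf\lambda_n/\log n$, then with probability tending to one $Q_n(g)$ is smaller than the value of $Q_n$ at every surface with support $A(m)$. ∎
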